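# The Optimal Degree of Resilient Graphs for Detecting Cheating in Grid Computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A directed graph on $n$ vertices is $(\alpha,\beta)$-*resilient* if every set of at least $\alpha n$ vertices induces a strongly connected component with at least $\beta n$ vertices. Such graphs tell the supervisor of a grid computation which participants should check one another, and their degree is the number of times a task is replicated. We determine how small this degree can be. For all fixed $0<\beta<\alpha<1$ and large $n$, it is within absolute constant factors of
$$\frac{\ln(1/\beta)}{\alpha\ln(\alpha/\beta)}.$$
The usual construction, a union of random Hamiltonian cycles, attains this order when $\alpha/\beta$ is bounded, but can miss it by a factor of order $\ln(1/\alpha)$. A union of random cliques attains it when $\alpha/\beta$ is large. The lower bound comes from extending the bi-hole theorem for bounded-degree bipartite graphs to any number of parts. We also obtain trade-offs for colorings with small monochromatic components, and for the work of a supervisor who uses a fixed test schedule against a dishonest majority that may answer tests arbitrarily.

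## 1 Introduction

The supervisor of a grid computation cannot afford to redo the tasks he hands out, so he has the participants redo one another's tasks. Two matching responses prove little, since they may come from two colluding cheaters. Goodrich [12] overcomes this difficulty by placing the tests on the edges of a resilient graph. Wherever the cheaters sit in such a graph, many honest participants vouch for one another along a strongly connected subgraph, and the supervisor can accept or reject all of them together.

The cost of this method is the *degree* of the graph, meaning its maximum in-degree or out-degree. The protocols in [12] use a $(15/16,7/16)$-resilient graph of degree 4 and a $(7/8,7/16)$-resilient graph of degree 8. We ask what resilience costs in general. Let $d(\alpha,\beta)$ be the least $d$ such that, for all large $n$, some $n$-vertex directed graph of degree at most $d$ is $(\alpha,\beta)$-resilient. Pairs of opposite edges are allowed. How does $d(\alpha,\beta)$ depend on its two arguments?

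The question is most interesting for small $\alpha$, which is the situation when an attacker registers many identities. Standard arguments then place $d(\alpha,\beta)$ between $\Omega(1/\alpha)$ and $O(\ln(1/\alpha)/\alpha)$ for $\beta\le\alpha/3$. They do not say when the logarithm is needed.

### 1.1 Previous Related Work

Resilient graphs grew out of the parallel fault diagnosis algorithms of Beigel *et al.* [5, 6]. Following that work, Goodrich [12] analyzes the union $H_d$ of $d$ random Hamiltonian cycles. His estimate gives degree $O(1/\alpha^2)$ when $\beta\le\alpha/2$. Alon, Mossel, and Pemantle [3] construct directed graphs of degree $O(1/\delta)$ in which every majority of the vertices has a strong component that misses at most $2\delta n$ of its members.

Much is known when the components are required to have bounded size. Edwards and Farr [10] and Haxell, Pikhurko, and Thomason [13] study the largest induced subgraph with this property. Haxell, Szabó, and Tardos [14] show that graphs of maximum degree $3r-1$ have $r$-colorings with bounded monochromatic components. In the other direction, Linial *et al.* [16], building on Alon *et al.* [2], observe that line graphs of degree $4r-1$ can force a monochromatic component of size $\Omega(n)$. Our clique construction is a hypergraph version of these line graphs. These papers do not determine how the constant in $\Omega(n)$ depends on the degree.

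A *bi-hole* is an independent set with equally many vertices on the two sides of a bipartite graph. With $n$ vertices per side and degree $d$, the size that can be guaranteed is $\Theta(n\ln d/d)$; see Feige and Kogan [11], Axenovich *et al.* [4], and Chakraborti [7]. The proof picks one side of the hole at random and takes its non-neighbors as the other. Dhawan [9] extends this to hypergraphs whose edges meet all $k$ parts. For graphs with three parts the argument breaks down, since two random sets have edges between them. To our recollection the three-part problem is suggested in [7], and we know of no earlier solution.

Our lower bound starts from the method of Shearer [19] and Alon [1], who examine a random independent set inside one neighborhood; see also Davies *et al.* [8]. Alon proves in this way that graphs of maximum degree $\Delta$ with $k$-colorable neighborhoods have independent sets of density $\Omega(\ln\Delta/(\Delta\ln(k+1)))$. Such a set may lie in a single part of a $k$-partite graph, whereas we need it to meet every part in many vertices.

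### 1.2 Our Results

Throughout, we write $K=\alpha/\beta$ and
$$F=F(\alpha,\beta)=\frac{\ln(1/\beta)}{\alpha\ln K}=\frac1\alpha+\frac{\ln(1/\alpha)}{\alpha\ln K}.\tag{1}$$
Our main result, Theorem 7, is that
$$F/44\;\le\; d(\alpha,\beta)\;\le\;96F\qquad\text{for all }0<\beta<\alpha<1.$$
For example, as $\alpha\to0$, connecting even one percent of the honest participants requires degree $\Theta(\ln(1/\alpha)/\alpha)$. Connecting an $\alpha^{0.01}$ fraction of them requires only degree $\Theta(1/\alpha)$.

Section 2 gives the constructions, whose analyses are first-moment calculations. The main contribution is the lower bound in Section 3. Its key step is to penalize a random independent set for taking too many vertices from any one part. The penalty is strong enough to control the size of every part, but so smooth that it hardly affects a single neighborhood.

The method gives three further results, each for fixed parameters and large $n$.

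- Suppose a graph has $k\ge2$ parts of size $n$, and each vertex has at most $d$ neighbors in each other part. The number of vertices per part that can be guaranteed in an independent set is $\Theta\big(n\ln(kd)/(kd\ln k)\big)$ (Corollary 8).
- For $r\ge2$ and $d\ge384r$, the best bound on monochromatic components that can be guaranteed when $r$-coloring graphs of maximum degree $d$ is $n/r^{1+\Theta(r/d)}$, up to a constant factor (Theorem 9).
- Suppose at least an $\alpha\le1/4$ fraction of the participants is honest, cheaters may answer tests arbitrarily, and tests follow a fixed schedule of degree $d\ge384/\alpha$. To find an honest participant with certainty, the supervisor must compute $(1/\alpha)^{1+\Theta(1/(\alpha d))}$ tasks himself, up to a constant factor, and this many suffice (Theorem 10).

In what follows, all parameters other than $n$ are fixed, and $o(1)$ refers to $n\to\infty$. We identify an undirected graph with the directed graph that has both orientations of each edge.

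## 2 Constructing Resilient Graphs

We use one construction when $K$ is large and another when it is bounded.

### 2.1 Unions of Random Cliques

Suppose $K>12$, and set
$$\ell=\frac{\ln(11/\beta)}{\ln(K/12)}>1,\qquad m=\lceil2\ell\rceil,\qquad D=\lfloor2/\alpha\rfloor+1,\qquad N=\lceil n/D\rceil .$$
Note that $2/\alpha<D\le3/\alpha$. We build an undirected graph $Q$ by performing the following steps $m$ times, independently.

1. Create $N$ new *blocks*, each with $D$ slots.
2. Assign the $n$ vertices to distinct slots of these blocks, uniformly at random.
3. Join every two vertices that share a block.

**Theorem 1** *If $K>12$, then $Q$ has degree at most $(4\ell+2)/\alpha$ and is $(\alpha,\beta)$-resilient with probability $1-o(1)$.*

**Proof**: The degree is at most $m(D-1)\le(4\ell+2)/\alpha$.

Fix a set $X$ of $s$ vertices, where $1\le s<\beta n$, and reveal its $ms$ slot assignments one at a time. Call an assignment a *collision* if its block already holds a vertex of $X$. If $j$ vertices of $X$ have been placed in the current repetition, then $j<\beta n\le N$, and the probability of a collision is at most
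$$\frac{j(D-1)}{ND-j}\le\frac jN\le\frac{sD}n<1 .$$
So $X$ has $\ell s$ or more collisions with probability at most $2^{ms}(sD/n)^{\ell s}$. By the choice of $\ell$,
$$e\,2^mD^\ell\beta^{\ell-1}\le\frac{2e}{\beta}\left(\frac{12}K\right)^{\ell}=\frac{2e}{11}<\frac12 .$$
There are at most $(en/s)^s$ sets of size $s$. The probability that some $X$ has at least $\ell|X|$ collisions is therefore at most
$$\sum_{1\le s<\beta n}\left[e\,2^mD^\ell\left(\frac sn\right)^{\ell-1}\right]^s\le\sum_{s\ge1}2^{-s}\left(\frac s{\beta n}\right)^{\ell-1}=o(1).$$

Assume this does not happen. Then every set $X$ of fewer than $\beta n$ vertices meets at least $(m-\ell)|X|\ge m|X|/2$ blocks. Let $W$ be a set whose induced components all have fewer than $\beta n$ vertices. Blocks are cliques, so no block meets two of these components. Summing over the components gives $m|W|/2\le mN$. Hence $|W|\le2N<\alpha n$ for large $n$. ∎

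### 2.2 Unions of Random Cycles

For bounded $K$ we keep the graph $H_d$, the union of $d$ independent, uniformly random directed Hamiltonian cycles. We follow the argument of [6, 12], with a more careful count of the sets involved.

**Theorem 2** *If $d\ge7+16\ln(1/\alpha)/(\alpha-\beta)$, then $H_d$ is $(\alpha,\beta)$-resilient with probability $1-o(1)$.*

**Proof**: Let $\delta=\alpha-\beta$. If resilience fails, then some set $W$ of $\lceil\alpha n\rceil$ vertices induces only strong components smaller than $\beta n$. List these in topological order, and cut the list as soon as it contains at least $(|W|-\beta n)/2$ vertices. Both sides of the cut have at least $\delta n/2$ vertices, and one of the two directions across it has no edge. Call the smaller side $A$ and the other $B$, and write $|A|=an$. Then $\delta/2\le a\le\alpha/2+1/n$.

For fixed $A$ and $B$, a uniformly random permutation maps no element of $A$ into $B$ with probability at most $(1-\alpha+a)^{an}$. Considering its inverse gives the same bound for the other direction. Conditioning the permutation to be a single cycle multiplies these bounds by at most $n$.

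Let $h$ be the binary entropy function, in natural logarithms. There are at most $\exp\big(n[h(\alpha)+a\ln(e\alpha/a)]+o(n)\big)$ choices of $W$ and $A$ for a given $a$. By a union bound and continuity, it suffices to show that
$$da\ln\frac1{1-\alpha+a}>h(\alpha)+a\ln\frac{e\alpha}a\qquad\text{for all }a\in[\delta/2,\alpha/2].\tag{2}$$

If $\alpha\le1/2$, the left side of (2) is at least $d\delta\alpha/4\ge4\alpha\ln(1/\alpha)$. The right side is at most $\alpha\ln(e/\alpha)+\alpha$, which is smaller because $3\ln2>2$.

If $\alpha>1/2$, put $u=1-\alpha+a<3/4$. By the concavity of $x\ln(e/x)$, the right side of (2) is at most
$$(1-\alpha)\ln\frac e{1-\alpha}+a\ln\frac ea\le u\ln\frac{2e}u<7u\ln\frac1u .$$
Since $da\ge7a+8\ln(1/\alpha)\ge7u$, inequality (2) again holds. ∎

Random cycles cannot replace the cliques in Theorem 1. The underlying undirected graph of $H_d$ has maximum degree at most $2d$ and an expected $O(1)$ triangles. Shearer [18] proves that an $n$-vertex triangle-free graph of average degree at most $t$, where $t\ge3$, has an independent set of size at least $n(\ln t-1)/t$. Apply this after deleting the triangles. It follows that, for small $\alpha$, the graph $H_d$ needs $d=\Omega(\ln(1/\alpha)/\alpha)$ to be resilient, however small the constant $\beta$ is.

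## 3 Breaking Graphs into Small Components

We now take the side of the cheaters, who are given a graph of low degree and want a large induced subgraph with no large component.

### 3.1 Random Independent Sets with a Soft Cap

Let $\Gamma$ be an undirected graph whose vertices are divided into a fixed number $p$ of independent sets $V_1,\dots,V_p$, each of size $n$. For a set $S$, write $S_j=S\cap V_j$. Given a constant $b>0$, define
$$\varphi(s)=\frac{\max\{s-bn,0\}^2}{2\sqrt n}.$$
The *$b$-capped distribution* chooses an independent set $S$ of $\Gamma$ with probability proportional to its *weight*, $\exp\big(-\sum_j\varphi(|S_j|)\big)$. The next two lemmas concern this distribution, and their error terms do not depend on $\Gamma$.

**Lemma 3** *With probability $1-o(1)$, we have $|S_j|\le bn+n^{4/5}$ for every $j$.*

**Proof**: The sets that violate this have total weight at most $2^{pn}\exp(-n^{11/10}/2)=o(1)$, and the empty set has weight 1. ∎

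**Lemma 4** *Fix $k,d\ge1$ and $0<\eta<1$, and let*
$$y=\frac{\ln(2k/\eta)}{1-\eta}.$$
*Let $R$ be a set of vertices that meets at most $k$ parts, in at most $d$ vertices each. If $\mathcal E$ is an event of positive probability that is determined by $S\setminus R$, then*
$$\Pr(S\cap R=\emptyset\mid\mathcal E)\ge\exp\Big(-y\,\mathbf E\big[\,|S\cap R|\;\big|\;\mathcal E\,\big]-o(1)\Big).$$

**Proof**: By Jensen's inequality, it is enough to prove the bound conditioned on a single value $T$ of $S\setminus R$, with an error term independent of $T$.

Let $Y_j$ be the set of vertices in $R\cap V_j$ with no neighbor in $T$. Put $s_j=|T\cap V_j|$ and $\lambda_j=e^{-\varphi'(s_j)}\in(0,1]$. Given $T$, the set $X=S\cap R$ is an independent subset of $\bigcup_jY_j$, chosen with probability proportional to
$$w(X)=\prod_j\exp\big(\varphi(s_j)-\varphi(s_j+|X_j|)\big).$$
Let $\epsilon=d^2/(2\sqrt n)$. Since $\varphi$ is convex and $\varphi'$ is $n^{-1/2}$-Lipschitz, the $j$th factor lies between $e^{-\epsilon}\lambda_j^{|X_j|}$ and $\lambda_j^{|X_j|}$. Define $Z(z)=\sum_Xw(X)z^{|X|}$, so that $\Pr(X=\emptyset\mid T)=1/Z(1)$.

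Let $M=\max_j\lambda_j|Y_j|$. Every subset of a single $Y_j$ is independent, so $Z(1)\ge e^{-\epsilon}(1+\lambda_j)^{|Y_j|}$ for each $j$. As $\ln(1+\lambda)\ge\lambda/2$ on $[0,1]$, this gives
$$\ln Z(1)\ge M/2-\epsilon .$$
Now take $z=\eta/(2k)$. Dropping the requirement that $X$ be independent, we get
$$\ln Z(z)\le\sum_j|Y_j|\ln(1+z\lambda_j)\le zkM\le\eta\,(\ln Z(1)+\epsilon).$$
On the other hand, if $x=\mathbf E[\,|X|\mid T\,]$, then $Z(z)/Z(1)=\mathbf E[z^{|X|}\mid T]\ge z^x$. Combining the last two inequalities yields
$$(1-\eta)\ln Z(1)\le x\ln(1/z)+\eta\epsilon,$$
which is the required bound. ∎

### 3.2 Finding Balanced Independent Sets

Call $\Gamma$ a *$(k,d)$-graph* if it is $k$-partite, its parts have size $n$, and each vertex has at most $d$ neighbors in each other part. In such a graph the cap keeps any part from crowding out the others. A part that received too few vertices would then have many unused vertices available, which is very unlikely.

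**Theorem 5** *Let $k\ge2$ and $d\ge1$, let $y$ be as in Lemma 4, and suppose that $\beta>0$ satisfies*
$$y\,kd\beta<\ln\frac1{2\beta}.$$
*Then, for large $n$, every $(k,d)$-graph has an independent set with at least $\beta n$ vertices in each part.*

**Proof**: Choose $b>\beta$ with $e^{-ykdb}>2b$, and draw $S$ from the $b$-capped distribution. Suppose the conclusion fails. Then, for some $i$, the event $\mathcal E=\{|S_i|<\beta n\}$ has probability at least $1/k$. Let $U$ be the set of vertices of $V_i$ with no neighbor in $S$. We estimate $\mathbf E[\,|U|\mid\mathcal E\,]$ in two ways.

For $v\in V_i$, the neighborhood $N(v)$ is disjoint from $V_i$. So $\mathcal E$ is determined by $S\setminus N(v)$, and Lemma 4 applies with $R=N(v)$. We always have $\sum_{v\in V_i}|S\cap N(v)|\le d|S|$. Also, Lemma 3 and $\Pr(\mathcal E)\ge1/k$ give $\mathbf E[\,|S|\mid\mathcal E\,]\le kbn+o(n)$. Summing the bound of Lemma 4 over $v$ and using convexity, we obtain
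$$\mathbf E[\,|U|\mid\mathcal E\,]\ge\big(e^{-ykdb}-o(1)\big)n.\tag{3}$$

Next, condition on $S\setminus V_i$, which determines $U$. The set $S_i$ may now be any subset of $U$, and all subsets of size at most $bn$ are equally likely. Suppose $|U|=f\ge2bn$, and let $c=(\beta+b)/2$. For $s\le cn$ and large $n$,
$$\binom f{s+1}\Big/\binom fs=\frac{f-s}{s+1}\ge\frac bc>1.$$
Comparing with the subsets of size $\lfloor cn\rfloor$, we see that $\mathcal E$ has conditional probability at most $(n+1)(c/b)^{\lfloor cn\rfloor-\beta n}=o(1)$. Hence $\Pr(\mathcal E\text{ and }|U|\ge2bn)=o(1)$. Since $\Pr(\mathcal E)\ge1/k$, it follows that
$$\mathbf E[\,|U|\mid\mathcal E\,]\le(2b+o(1))n .$$
This contradicts (3) for large $n$. ∎

### 3.3 The Optimal Degree

To apply Theorem 5 to a directed graph $G=(V,E)$ of degree $d$, we form an undirected graph $\Gamma_k(G)$ with parts $V\times\{1\},\dots,V\times\{k\}$. For $i<j$, we join $(u,i)$ to $(v,j)$ if $u=v$ or $(v,u)\in E$. This is a $(k,d+1)$-graph.

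An independent set in $\Gamma_k(G)$ corresponds to disjoint sets $S_1,\dots,S_k\subseteq V$ with no edge from a later set to an earlier one. Each strong component induced by their union therefore lies inside a single $S_i$.

**Lemma 6** *Suppose there are arbitrarily large $(\alpha,\beta)$-resilient graphs of degree at most $d$. Then, for every $0<\eta<1$,*
$$d+1\ge\frac{(1-\eta)\ln(1/(2\beta))}{(\alpha+\beta)\ln(2(K+1)/\eta)}.\tag{4}$$
*If $K<2$, then also $d+1\ge F$.*

**Proof**: Let $G$ be such a graph with $n$ large, and let $k=\lfloor K\rfloor+1$, so that $\alpha<k\beta\le\alpha+\beta$. If (4) fails, then Theorem 5 applies to $\Gamma_k(G)$. Shrink each resulting set $S_i$ to $\lceil\beta n\rceil-1$ vertices. The union has at least $k(\beta n-1)\ge\alpha n$ vertices and only strong components smaller than $\beta n$, a contradiction.

For $K<2$ we use the usual bi-hole argument. Let $\delta=\alpha-\beta<\beta$. By convexity,
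$$-\ln(1-\delta)\le-\alpha\ln(1-\delta/\alpha)=\alpha\ln K .$$
If $d+1<F$, then $(1-\delta)^{d+1}>K^{-\alpha F}=\beta$. Choose $\rho\in(\delta,\beta)$ with $(1-\rho)^{d+1}>\beta$, and let $A$ be a random set of $\lceil\rho n\rceil$ vertices. Each vertex lies outside $A$ and has no edge into $A$ with probability at least $(1-\rho)^{d+1}-o(1)$. So, for some choice of $A$, there is a set $B$ of $\lceil\beta n\rceil-1$ such vertices. The set $A\cup B$ has at least $\alpha n$ vertices, and each of its strong components lies in $A$ or in $B$. This again contradicts resilience. ∎

Together with Section 2, this lemma determines the optimal degree.

**Theorem 7** *For all $0<\beta<\alpha<1$,*
$$F/44\le d(\alpha,\beta)\le96F .$$
*Moreover, for every $\epsilon>0$ there is a $K_0$ such that, whenever $\alpha/\beta\ge K_0$,*
$$(1-\epsilon)F-1\le d(\alpha,\beta)\le(4+\epsilon)F+2/\alpha .$$

**Proof**: We start with the upper bound. If $K\ge144$, then $\ln(K/12)\ge\frac12\ln K$ and $\ln(11/\beta)\le\frac32\ln(1/\beta)$. Hence $\ell\le3\alpha F$, and Theorem 1 gives degree at most $14F$. If $K<144$, then
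$$\frac{\alpha\ln K}{\alpha-\beta}=\frac{K\ln K}{K-1}\le1+\ln K<6 .$$
Theorem 2 then gives degree at most $8+96\ln(1/\alpha)/(\alpha\ln K)$, which is at most $96F$ by (1).

For the lower bound, let $d=d(\alpha,\beta)$ and consider three cases.

- If $K\ge4$, use (4) with $\eta=1/2$. Here $\ln(1/(2\beta))\ge\frac12\ln(1/\beta)$, $\alpha+\beta\le5\alpha/4$, and $\ln(4K+4)\le2.2\ln K$. So $d+1\ge F/11$.
- If $2\le K<4$, an $(\alpha,\beta)$-resilient graph is also $(\alpha,\alpha/4)$-resilient, and $F(\alpha,\beta)\le2F(\alpha,\alpha/4)$ by (1). So $d+1\ge F/22$.
- If $K<2$, then $d+1\ge F$ by Lemma 6.

Since $d\ge1$, each case gives $d\ge F/44$.

The last assertion follows from Theorem 1 and from (4) with $\eta=1/\ln K$. The errors tend to zero with $1/K$, uniformly in $\alpha$, because $\beta\le1/K$. ∎

Forgetting directions gives undirected $(\alpha,\beta)$-resilient graphs of degree at most $192F$. The constructions also show that Theorem 5 has the right dependence on both of its parameters.

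**Corollary 8** *Let $k\ge2$, $d\ge1$, and $\mu=\ln(kd)/(kd\ln k)$. For large $n$, every $(k,d)$-graph has an independent set with at least $\mu n/12$ vertices in each part. Some $(k,d)$-graph has no independent set with more than $300\mu n$ vertices in each part.*

**Proof**: Take $\eta=1/2$, so that $y\le6\ln k$, and let $\beta=\mu/12$. Since $\mu\le2/\sqrt{kd}$, we have $ykd\beta\le\frac12\ln(kd)<\ln(1/(2\beta))$. The first claim follows from Theorem 5.

For the second, let $\beta=300\mu$ and $\alpha=k\beta$. If $\alpha\ge1$, use $\Gamma_k(G)$ with $G$ edgeless, recalling that the sets $S_i$ are disjoint. Otherwise, the inequalities $\beta\ge1/(kd)$ and $\ln(2k/3)\ge\frac13\ln k$ give $1\le F(\alpha,3\beta/2)\le d/100$. So Theorem 7 provides an $(\alpha,3\beta/2)$-resilient graph $G$ of degree at most $d-1$. An independent set of $\Gamma_k(G)$ with $\lceil\beta n\rceil$ vertices in each part would contradict its resilience. ∎

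### 3.4 Coloring All of the Vertices

So far we have found one large set with small components. In an undirected graph we can partition all the vertices into such sets. The proof combines Lemma 4 with a count of available colors, an idea used for triangle-free graphs by Hurley and Pirot [15] and Martinsson [17].

**Theorem 9** *Let $d\ge r\ge2$, and let $n$ be large. Every $n$-vertex undirected graph of maximum degree at most $d$ has an $r$-coloring whose monochromatic components have at most*
$$103\,n\,r^{-1-r/(24d)}$$
*vertices. If $d\ge384r$, then some such graph has a monochromatic component of at least $n\,r^{-1-384r/d}$ vertices in every $r$-coloring.*

**Proof**: For the second claim, take $\alpha=1/r$ and $K=r^{384r/d}$. Then $F=r+d/384\le d/192$, so there is an undirected $(\alpha,\alpha/K)$-resilient graph of degree at most $d$. Apply its resilience to the largest color class.

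For the first claim, let $G=(V,E)$ be given, and put
$$s=\lfloor r/2\rfloor,\qquad k=\big\lfloor s^{s/(8d)}/4\big\rfloor .$$
Since $r/3\le s\le d/2$, it suffices to achieve the bound $32\,n\,s^{-1-s/(8d)}$. If $k=0$, a partition into $r$ nearly equal classes does so. Otherwise $s^{s/(8d)}/8\le k\le\sqrt s$, and it suffices to achieve the bound $4n/(sk)$.

A *labeling* leaves each vertex blank or gives it a label $(c,j)$, where $1\le c\le s$ is its color and $1\le j\le k$. Adjacent vertices of the same color must have the same label. Labelings are the independent sets of an $sk$-partite graph that has one copy of $V$ for each label. Draw one from the $b$-capped distribution, with $b=3/(sk)$.

Fix a vertex $v$, and fix the restriction $T$ of the labeling to the vertices outside $N(v)\cup\{v\}$. Call a color $c$ *open* if some label $(c,j)$ occurs at most $2n/(sk)$ times in $T$. Every other color occurs more than $2n/s$ times, so at least $s/2$ colors are open. Let $\mathcal E$ be the event that the labeling agrees with $T$ and leaves $v$ blank. Let $A$ be the number of open colors that do not appear on $N(v)$.

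For each open color $c$, apply Lemma 4 with $\eta=1/2$ to the set $R_c$ of copies of $N(v)$ whose label has color $c$. Here $y=2\ln(4k)$, and $\sum_c|S\cap R_c|\le d$ always holds. By convexity,
$$\mathbf E[A\mid\mathcal E]\ge(1-o(1))\,\frac s2\,e^{-2yd/s}=(1-o(1))\,\frac s2\,(4k)^{-4d/s}\ge(1-o(1))\frac{\sqrt s}2 .$$

Each labeling in $\mathcal E$ can be extended to $v$ in at least $A$ ways without changing its weight, because the label we add then occurs at most $2n/(sk)+d+1\le bn$ times. All these extensions are distinct and agree with $T$. Hence $\Pr(\mathcal E\mid T)\cdot\mathbf E[A\mid\mathcal E]\le1$, and $v$ is blank with probability at most $(2+o(1))/\sqrt s$.

By Markov's inequality and Lemma 3, some labeling has at most $3n/\sqrt s$ blank vertices and uses every label at most $4n/(sk)$ times. Each monochromatic component of labeled vertices carries a single label, so it obeys the bound. Finally, divide the blank vertices evenly among $s$ new colors. Each of these receives at most $\lceil3n/s^{3/2}\rceil\le4n/(sk)$ vertices. ∎

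## 4 Trading Replication for Supervisor Work

When cheaters are in the majority, comparisons alone cannot tell the supervisor whom to trust, and he must compute some tasks himself. We now bound how many. As in [12], each participant $v$ first commits to a response for its own task $t_v$, whose correct result is $g(t_v)$. The parties behave as follows.

- *Good participants* return the correct result on every task they receive. There are at least $\alpha n$ of them.
- *Cheaters* are all the other participants. They commit to false responses for their own tasks. On replicated tasks they may collude and return anything.
- *The supervisor* fixes a directed graph in advance, the *schedule*, and has $u$ repeat $t_v$ for every edge $(u,v)$. Afterwards he may *audit* tasks of his choice, adaptively, by computing them. He must never declare a cheater to be good.

We let a cheater answer a test correctly, as a faulty processor may in [3, 5]. This adversary is stronger than the cheaters of [12], who are wrong on every task, and our lower bound uses the extra freedom.

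Given an $(\alpha/2,\beta)$-resilient schedule, the supervisor can proceed as follows.

1. Run the tests, and keep the edge $(u,v)$ if $u$ reproduces the committed response of $v$.
2. In the graph of kept edges, find the strong components with at least $\beta n$ vertices, and audit one task from each.
3. Declare a component good if its audited response is correct.

**Theorem 10** *In the model above, let $\alpha\le1/4$ and $d\ge384/\alpha$, and let $n$ be large. With a suitable schedule of degree at most $d$, the supervisor can identify at least $\alpha n/2$ good participants using at most*
$$(2/\alpha)^{1+384/(\alpha d)}$$
*audits. With any schedule of degree at most $d$, if $q$ audits always suffice to identify even one good participant, then*
$$q+1>\tfrac1{825}\,(1/\alpha)^{1+1/(192\alpha d)} .$$

**Proof**: Let $\beta=(\alpha/2)^{1+384/(\alpha d)}$. Then $F(\alpha/2,\beta)=2/\alpha+d/192\le d/96$, so Theorem 7 supplies the schedule for the protocol above. The protocol makes at most $1/\beta$ audits.

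An edge leaving a good participant is kept exactly when it leads to a good participant. So a strong component of kept edges that contains a good participant is a strong component of the subgraph induced by the good participants, and conversely. In particular, Step 3 is correct. By resilience, fewer than $\alpha n/2$ good participants lie in components smaller than $\beta n$, and all the others are identified.

For the lower bound, let $r=\lfloor1/(2\alpha)\rfloor$. Apply Theorem 9 to the underlying undirected graph of the schedule, which has degree at most $2d$. We obtain an $r$-coloring whose monochromatic components have at most $\gamma n$ vertices, where $\gamma=103\,r^{-1-r/(48d)}$.

Consider the following transcript. Every participant commits to the response 1. When $u$ repeats $t_v$, it returns 1 if $u$ and $v$ have the same color, and 0 otherwise. Every audit returns 0. After at most $q$ audits, the supervisor names a participant.

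Suppose $(q+1)\gamma\le1/2$. Delete the monochromatic components that contain an audited participant or the named one. At least $n/2$ vertices remain, so the remaining vertices of some color form a set $U$ with $|U|\ge n/(2r)\ge\alpha n$. Define $g(t_v)=1$ for $v\in U$ and $g(t_v)=0$ otherwise. This agrees with the audits, and every participant outside $U$ has committed to a false response.

If $u\in U$ repeats the task of a participant $v$ of its own color, then $v$ lies in the component of $u$, so $v\in U$ and the response 1 is correct. If $v$ has another color, then $v\notin U$ and the response 0 is correct. The transcript is thus a legal execution in which $U$ is the set of good participants, and the supervisor has named a cheater.

Therefore $q+1>1/(2\gamma)$. The stated bound follows from $r\ge1/(4\alpha)$ and $\alpha d\ge384$. ∎

In particular, replication $O(1/\alpha)$ is enough for a supervisor willing to perform $4/\alpha^2$ audits. Reducing his work to $O(1/\alpha)$ audits takes replication $\Theta(\ln(1/\alpha)/\alpha)$.

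## 5 Conclusion and Future Directions

We have determined the least degree of an $(\alpha,\beta)$-resilient graph to within absolute constant factors, over the whole range of $\alpha$ and $\beta$. We have not determined the leading constant. When both $\alpha/\beta$ and $\alpha F$ tend to infinity, Theorem 7 places it between 1 and 4.

Both of our constructions are randomized, and it would be useful to have deterministic ones of the same degree. It would also be interesting to know the optimal degree when two participants may not check each other, since the clique construction relies heavily on mutual tests.
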